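# Lower Bounds for Branch & Bound and Greedy Construction of Constrained Shortest Path Tours on Random Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained shortest path tour problem asks for a shortest walk that meets $N$ disjoint node subsets in a prescribed order and repeats no arc. Ferone, Festa, Guerriero and Laganà gave a Branch & Bound method and a GRASP for it. We analyze both on the complete digraph with $n$ nodes, independent uniform $[0,1]$ lengths and randomly placed subsets, assuming that $\lambda=N\log n/n\to\infty$. All results hold with high probability.

The optimal length is $(\frac12+o(1))(\lambda/\log\lambda)^2$. If no subset holds more than half of the nodes, the Branch & Bound generates $2^{\Omega(n(\lambda/\log\lambda)^2)}$ subproblems, whichever conflicts it branches on. For $N$ proportional to $n$, this exceeds every fixed power of $n!$.

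The construction phase of the GRASP has relative error $\Theta(\log\log\lambda/\log\lambda)$. It is thus asymptotically optimal, but its rate can be improved: run on suitably modified lengths, it has an error smaller by a factor $\Omega(\log\lambda)$.

**Keywords:** *Shortest path tours, Arc-disjoint paths, Probabilistic analysis, Branch & Bound, GRASP.*

## 1 Introduction

In the constrained shortest path tour problem (CSPTP), a walk must travel from an origin to a destination, visit given node subsets in order, and use each arc at most once. Without the last requirement the problem is polynomial. Ferone, Festa, Guerriero and Laganà [8] proved that with it the problem is NP-complete. They proposed a Branch & Bound (B&B) that removes arc conflicts one at a time, and a Greedy Randomized Adaptive Search Procedure (GRASP) built on successive shortest paths.

Their first test family consists of random complete graphs with $N=n/4$. On it the B&B stopped being usable beyond 260 nodes, while the GRASP was optimal wherever this could be checked. Two questions follow. Can better branching choices rescue the B&B? How much room is there to improve on the greedy tours?

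Later work provides another B&B [7], integer programming models [4] and a branch-and-price method [13]. We know of no probabilistic analysis of the CSPTP. The closest results concern the undirected complete graph with random lengths. Janson [11] showed that two given nodes are at distance $(1+o(1))\log n/n$. Aldous and Bhamidi [2] found the edge loads created by routing all pairs along shortest paths, without capacities. Gerke, Mezei and Sorkin [10] determined the lengths of successive edge-disjoint shortest paths between a *single* pair.

For many pairs, Broder, Frieze, Suen and Upfal [6] determined up to a constant factor how many can be joined edge-disjointly in an unweighted random graph. Altarelli et al. [3] studied the minimum-weight problem numerically. B&B lower bounds on random inputs are known for other problems, such as the Euclidean traveling salesman problem [9].

For the random model of Section 2, with $N\log n/n\to\infty$, we obtain:

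- the optimal length, including its leading constant;
- a lower bound on every search tree of the B&B of [8], when no subset has more than $n/2$ nodes;
- the exact order of the error of the GRASP construction, and a modification with a smaller error.

Section 2 describes the model and its optimum. Section 3 states the results on the two algorithms, and Section 4 relates them to the experiments of [8]. Section 5 concludes. All proofs are in Appendix A.

## 2 Problem description

Let $G$ be the complete digraph on $V=\{1,\dots,n\}$. An instance is generated as follows:

- the arc lengths $c_e$ are independent and uniform on $[0,1]$;
- positive sizes $|T_1|,\dots,|T_N|$ are prescribed, with $|T_1|=|T_N|=1$ and sum at most $n$;
- disjoint subsets $T_1,\dots,T_N$ of these sizes are placed uniformly at random, independently of the lengths.

A *trail* is a walk without repeated arcs. A *tour* is a trail $P_1\oplus\dots\oplus P_{N-1}$ in which the *leg* $P_h$ goes from $T_h$ to $T_{h+1}$. Let $z^*$ be the least length of a tour. A tour of length $z$ has *relative error* $z/z^*-1$.

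Logarithms are natural. **Throughout the paper we assume that**
$$\lambda=\frac{N\log n}{n}\to\infty .$$
Define $D>e$ and $\ell$ by
$$D\log(D/e)=\lambda,\qquad \ell=\log D .$$
Then $D\sim\lambda/\log\lambda$ and $\ell\sim\log\lambda$, and $D\le\log n$ for large $n$. We write w.h.p. for "with probability tending to 1".

**Theorem 1** *W.h.p.,*
$$\Big(1-\frac8{\ell^2}\Big)\frac{D^2}{2}\le z^*\le\Big(1+O\Big(\frac{\log\ell}{\ell^2}\Big)\Big)\frac{D^2}2 .$$
*In particular, $z^*=(\frac12+o(1))(\log n/\log\log n)^2$ when $N=\Theta(n)$.*

*Proof:* See Appendices A.2 and A.5.

Informally, arcs that pass $D$ times through every node can be arranged into about $(D!)^n$ trails. Roughly $n^N$ trails are needed before one of them meets the subsets in the right order, which gives $\log D!\approx\lambda$. The $D$ shortest arcs out of every node have total length about $D^2/2$.

## 3 Solution approaches

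### 3.1 B&B algorithm

The B&B of [8] works in a multi-stage graph whose dummy nodes stand for pairs (arc, leg). In terms of $G$, it reads as follows.

A subproblem forbids an arc set $J_h$ to each leg $h$. At the root these sets are empty. The relaxation asks for a shortest walk $P_1\oplus\dots\oplus P_{N-1}$ in which $P_h$ starts in $T_h$, avoids $J_h$, and ends on first reaching $T_{h+1}$. If two legs $h\ne h'$ of a relaxed optimum share an arc $e$, the algorithm may create two children. One adds $e$ to $J_h$, and the other adds $e$ to $J_{h'}$.

A tree built in this way *proves the bound $z$* if the relaxation at every leaf is infeasible or has value at least $z$. A completed run proves the bound $z^*$, whatever its search order and incumbents.

**Theorem 2** *Suppose that $|T_h|\le n/2$ for all $h$. There are absolute constants $c,C>0$ such that, w.h.p., for every $z\in[C\lambda,D^2]$, every tree that proves the bound $z$ has at least $2^{cnz}$ leaves.*

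*Proof:* See Appendix A.3.

Since $D^2/\lambda\to\infty$, Theorems 1 and 2 give the following.

**Corollary 3** *Suppose that $|T_h|\le n/2$ for all $h$, and fix $\alpha\in(0,1]$. W.h.p., every tree that proves the bound $\alpha z^*$ has $2^{\Omega(nD^2)}$ leaves. For $N=\Theta(n)$ this number is*
$$2^{\Omega(n(\log n/\log\log n)^2)}=(n!)^{\omega(1)} .$$

Thus neither an optimal branching rule nor an optimal incumbent lets the method certify even a constant-factor approximation in factorial time on these instances.

### 3.2 GRASP

#### 3.2.1 Construction phase

A *greedy construction* routes the legs in an order that is independent of the instance, and in which the routed legs always form a single chain.

The first leg joins any two nodes of its two subsets. Each later leg joins an end of the chain with any node of the next subset on that side. Every leg is a shortest path between its ends among the unused arcs. The choice of ends and the breaking of ties may depend on the lengths, on the subsets reached so far (including the new one), and on independent random bits.

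This covers the construction phase of [8], for every setting of its restricted candidate list.

**Theorem 4** *Every greedy construction w.h.p. returns a tour whose relative error $\epsilon$ satisfies*
$$(1-o(1))\frac{\log\ell}{\ell}\le\epsilon\le O\Big(\frac{\log\ell}{\ell}\Big).$$

*Proof:* See Appendices A.5 and A.6.

The proof identifies the source of the loss. At any time the construction uses arcs from a narrow range of lengths. It therefore has few choices per step and needs too many steps. Making all short arcs equally attractive corrects this. Put $W=(1+8000\log\ell/\ell^2)D$ and
$$\hat c_e=\begin{cases}W/n,& c_e\le W/n;\\ D^{0.1}c_e,&\text{otherwise.}\end{cases}$$

**Theorem 5** *Every greedy construction that computes its shortest paths with respect to $\hat c$ w.h.p. returns a tour whose relative error, measured in the true lengths, is $O(\log\ell/\ell^2)$.*

*Proof:* See Appendix A.5.

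#### 3.2.2 Local search

Local search only accepts improvements, so the upper bound of Theorem 4 holds for the whole GRASP. The lower bound holds for the best of any fixed number of constructions. We do not claim it for the tours obtained after local search.

## 4 Relation to the computational results

In Table 1 of [8], the B&B time grows from about one second at $n=100$ to about 370 seconds at $n=260$, and the GRASP has error zero. Corollary 3 and the upper bound of Theorem 4 are asymptotic counterparts of these observations. Uniform continuous lengths serve here as an idealization of the instance generator.

The theorems do not predict the reported numbers, since $\lambda$ is only about $1.4$ at $n=260$. The constants in Theorem 5 are likewise not intended for practical sizes. We report no new experiments.

## 5 Conclusions and future work

On random complete digraphs with linearly many subsets, none holding more than half of the nodes, the B&B of [8] needs superfactorial time under every branching rule. The greedy construction is asymptotically optimal, with an error of known order that a change of lengths reduces.

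We leave open the leading constant in Theorem 4, the effect of local search, and the size of search trees based on linear programming bounds, which Theorem 2 does not cover.

## Appendix A

We use the *weights* $w_e=nc_e$ and the parameters
$$\eta=\frac{\log\ell}{\ell},\qquad\delta=800\eta,\qquad\gamma=D^{-0.05},\qquad\kappa=D\ell^{-11}.$$
Thus $W=(1+10\delta/\ell)D$. Inequalities are meant for large $n$. Functions on arcs extend to arc sets and paths by summation. An arc set is *balanced* if in-degree equals out-degree at every node. The *rank* $\rho(e)$ is the position of $e$, by increasing weight, among the arcs leaving its tail.

For a binomial variable $Z$ with mean $\mu$, we use the Chernoff bounds
$$\Pr(Z\ge a)\le\min\{(e\mu/a)^a,\ e^{-(a-\mu)^2/(2a)}\}\quad(a\ge\mu),$$
$$\Pr(Z\le a)\le e^{-(\mu-a)^2/(2\mu)}\quad(a\le\mu).$$

### A.1 Typical weights

**Lemma 6** *W.h.p., $G$ has a spanning subgraph $G_0$, with in- and out-degrees at most $D^2$, such that the following statements hold, and also hold with all arcs reversed.*

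*(i) For all $S,S'\subseteq V$ and $0\le t\le D\ell^3$, the number of arcs from $S$ to $S'$ of weight at most $t$ is within $nD^{0.6}$ of $t|S||S'|/n$, both in $G$ and in $G_0$.*

*(ii) For all $S,S'\subseteq V$ with $|S'|\le\gamma n$, at most $\kappa|S|+(1+\delta)|S'|$ arcs of $G_0$ go from $S$ to $S'$.*

*(iii) Let $x=2^jD\le n$, with $j\ge0$ an integer. If $U'\subseteq U\subseteq V$, $|U|\le\min\{(1-\gamma)n,8|U'|\}$ and $|U'|\ge n/x^3$, then at least $\gamma x|U'|/4$ arcs of $G$ from $V\setminus U$ to $U'$ have weight in $(x/2,x]$.*

*(iv) Every arc set $F$ satisfies $w(F)\ge(1-\ell^{-2})\rho(F)-Dn$.*

*Proof:* Take the arcs of weight at most $D\ell^3$. Obtain $G_0$ by deleting those whose tail has out-degree above $D^2$, or whose head has in-degree above $D^2$, in this digraph. The expected number of deleted arcs is $o(n)$, so w.h.p. at most $n$ are deleted. By symmetry it suffices to treat one orientation.

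(i) For fixed $S,S'$ and integer $t\le\lceil D\ell^3\rceil$, the count in $G$ deviates from its mean by $nD^{0.6}/2$ with probability $\exp(-\Omega(nD^{0.2}/\ell^3))$. This beats the $O(4^nD\ell^3)$ choices. Rounding $t$, the absence of loops and the passage to $G_0$ contribute $O(n)$.

(ii) Let $|S|=s\ge1$ and $|S'|=s'=\sigma n\ge1$. The failure probability is at most $(e\ell^{14}\sigma)^{\kappa s+(1+\delta)s'}$, and $e\ell^{14}\sigma\le\sqrt\sigma$. The number of pairs is at most
$$(e/\sigma)^{s'}(en/s)^s\le(e^2/\sigma)^{s'}(e/\sigma)^s.$$
Since $\gamma^\delta=\ell^{-40}$, the product is at most $(e^4\ell^{28}\gamma^\delta)^{s'}\sigma^s\le2^{-s'}\sigma^s$. The sum over $s,s'$ is $O(1/n)$.

(iii) For $|U'|=u$, the count has mean at least $\gamma xu/2$. It is too small with probability at most $e^{-\gamma xu/16}$. There are at most $(2en/u)^{8u}\le(2ex^3)^{8u}$ pairs $U,U'$, and $\gamma x\ge x^{0.95}$. The sum over $u$ and $x$ is $o(1)$.

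(iv) The arc of rank $i$ at a given node has weight below $(1-\ell^{-2})i$ with probability at most $e^{-i/(2\ell^4)}$. Hence $\sum_e((1-\ell^{-2})\rho(e)-w_e)_+$ has mean $O(n\ell^8)=o(nD)$. Apply Markov's inequality. ■

From now on we assume the conclusions of Lemma 6, except when computing probabilities over the weights. A node with $j$ outgoing arcs in $F$ contributes at least $j^2/2$ to $\rho(F)$, so $\rho(F)\ge|F|^2/(2n)$. By (iv), for $0\le y\le 2D$,
$$w(F)\le ny^2/2\quad\Longrightarrow\quad|F|\le n\big(y+O(D/\ell^2)\big).\tag{1}$$
Let $G(\theta)$ be the set of arcs of weight at most $\theta\le2D$. By (i) and integration,
$$|G(\theta)|=n\theta+O(nD^{0.6}),\qquad w(G(\theta))=n\theta^2/2+O(nD^{1.6}).\tag{2}$$

### A.2 The lower bound in Theorem 1

As in the classical enumeration of Euler tours [1], a trail is determined by its first node and the ordered list of its exits from each node. With $\beta=\ell/D$, this gives $\sum_{\text{trails }F}e^{-\beta\rho(F)}\le nZ^n$, where
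$$Z=\sum_{j\ge0}j!\sum_{1\le\rho_1<\dots<\rho_j}e^{-\beta(\rho_1+\dots+\rho_j)}=\sum_{j\ge0}j!\prod_{i=1}^j\frac{e^{-\beta i}}{1-e^{-\beta i}}\le e^{\pi^2/(6\beta)}\sum_{j\ge0}j!\,e^{-\beta j^2/2}.$$

The $j$th term of the last sum is at most $e(j+1)e^{\psi(j)}$, where $\psi(j)=j\log(j/e)-\beta j^2/2$. The derivative $\log j-\beta j$ is first negative, then positive up to $D$, then negative. It is at most $-1$ beyond $2D$. Since $\psi(D)=\lambda-\beta D^2/2>0=\psi(0)$, the sum is $O(D^2)e^{\psi(D)}$. Therefore
$$\log Z\le\lambda-\beta D^2/2+2D/\ell.$$

Call a trail *small* if $\rho(F)\le nD^2(1/2-3/\ell^2)$. Since $e^{n\lambda}=n^N$, there are at most $n^{N+1}e^{-nD/\ell}$ small trails. Each has at most $Dn$ arcs, so $N$ positions on it can be marked in at most $(2eDn/N)^N$ ways.

Given $N$ distinct nodes, the probability that the $h$th lies in $T_h$ for every $h$ is
$$\frac{\prod_h|T_h|}{n(n-1)\cdots(n-N+1)}\le\frac{(n/N)^N}{(n/e)^N}=(e/N)^N.$$
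Given the weights, the probability that some small trail is a tour is thus at most
$$ne^{-nD/\ell}(2e^2Dn^2/N^2)^N=\exp(-nD/\ell+O(n\ell))=o(1).$$
By (iv), every other trail has weight at least $nD^2(1/2-4/\ell^2)$. ■

### A.3 Proof of Theorem 2

The next lemma is a directed, all-pairs analogue, up to a constant factor, of the deletion estimates in [10].

**Lemma 7** *Suppose that $|T_h|\le n/2$ for all $h$. There is an absolute constant $C_0\ge1$ such that the following holds w.h.p. For all $h$, all $u\ne v$ and all arc sets $J$ with $|J|\le n^{0.9}$, the digraph $G-J$ has a $u$–$v$ path of weight at most $C_0(|J|+\log n)$ with no interior node in $T_h$.*

*Proof:* Condition on the subsets. Partition $V$ into two parts of at least $n/4$ nodes without splitting any subset. To do so, add subsets and unassigned nodes to one part until it first has $n/4$ nodes or more. It suffices to find paths with interior in a prescribed part $Y$. Put $n'=|Y|$.

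Let $\Gamma$ be the digraph in which each node of $Y$ keeps its ten lightest arcs into $Y$. Suppose that a set of $s\le n'/2$ nodes has fewer than $s/5$ external out-neighbors in $\Gamma$. Then the set and these neighbors fit into $\lfloor1.2s\rfloor$ nodes. The probability that such a set exists is at most
$$\sum_{1\le s\le n'/2}\Big[\Big(\frac{2en'}{1.2s}\Big)^{1.2}\Big(\frac{1.2s}{n'}\Big)^{10}\Big]^s=o(1).$$

Let $\omega_x$ be the weight of the tenth arc kept by $x$. These variables are independent of each other and of $\Gamma$, and $\Pr(\omega_x>t)\le2^9e^{-t/10}$. So $\mathbb E e^{\omega_x/20}=O(1)$. There are $n^{O(1)}$ paths in $\Gamma$ with at most $11\log n$ arcs. By the exponential Markov inequality, w.h.p. they all have weight $O(\log n)$.

For an integer $q\in[\log n,2n^{0.9}]$, a given node of $V$ has fewer than $11q$ arcs of weight at most $200q$ into $Y$ with probability at most $e^{-14q}$. W.h.p. this never happens. All these statements also hold with the arcs reversed.

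Take $q=|J|+\lceil\log n\rceil$. In $G-J$, the node $u$ reaches at least $10q$ nodes of $Y$ by one arc of weight at most $200q$. While the reached set $S\subseteq Y$ has at most $n'/2$ nodes, a step in $\Gamma-J$ adds at least $|S|/5-q\ge|S|/10$ nodes. After at most $11\log n$ steps, $u$ has reached more than half of $Y$ with weight $O(q)$. Symmetrically, more than half of $Y$ reaches $v$ with weight $O(q)$. The two sets meet. ■

We now use a Prover–Delayer argument in the style of [14]. The difficulty is that the algorithm might disconnect a single leg by forbidding only $n-1$ arcs. Priorities on the long arcs prevent this.

*Priorities.* Let $\tau=n^{0.85}$. Call an arc *long* if its weight exceeds $\tau$, and *short* otherwise. W.h.p. one can assign to every arc a linear order of the legs so that the following holds.

> (∗) Let $I$ be a set of at most $n^{0.16}$ legs, let $h\in I$, and let $u\ne v$. There is a node $x\notin T_{h+1}$ such that both $(u,x)$ and $(x,v)$ have weight in $(\tau,2\tau]$ and put $h$ first among $I$.

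Indeed, choose the orders independently and uniformly. Each of at least $n/2-2$ candidates $x$ succeeds independently with probability at least $(n^{-0.15}n^{-0.16})^2$. The failure probability is at most $\exp(-n^{0.38}/3)$, and there are only $\exp(O(n^{0.16}\log n))$ choices of $I,h,u,v$.

*A subtree.* Consider a tree that proves a bound $z\in[2C_0\lambda,D^2]$. At a branching on a short arc, keep both children. At a branching on a long arc $e$, keep only the child that forbids $e$ to the leg that comes later in the order of $e$.

Put $M=\lfloor nz/(17C_0)\rfloor\le n\log^2n$. Consider a retained subproblem with at most $M$ short branchings above it. We show that it is not a leaf.

Let $k_h$ be the number of short arcs in $J_h$, so that $\sum_hk_h\le M$. Let $I$ be the set of legs involved in a long branching above this subproblem.

When $h\in I$ was first so involved, only short arcs were forbidden to it. Yet its leg, a shortest admissible path between its ends, contained a long arc. By Lemma 7, either $k_h>n^{0.9}$ or $\tau<C_0(k_h+\log n)$. In both cases $k_h\ge\tau/(2C_0)$. Hence $|I|\le2C_0M/\tau\le n^{0.16}$.

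Fix one node in each subset and join consecutive ones as follows.

- If $h\in I$, use (∗). Neither arc is forbidden to $h$, because $h$ precedes every leg against which it has branched on a long arc. The weight is at most $4\tau\le8C_0k_h$.
- If $h\notin I$ and $k_h>n^{0.9}$, use (∗) for the set $\{h\}$. No long arc is forbidden to $h$, and the weight is at most $4\tau\le4k_h$.
- Otherwise $|J_h|=k_h\le n^{0.9}$, and Lemma 7 gives weight at most $C_0(k_h+\log n)$.

This is a solution of the relaxation of weight at most $8C_0M+C_0\lambda n<nz$. So the subproblem is not a leaf.

Every retained root-to-leaf path therefore passes at least $M+1$ subproblems with two retained children. Hence there are at least $2^{M+1}\ge2^{nz/(17C_0)}$ leaves. ■

### A.4 Distances among the unused arcs

As in [10], we let an adversary choose the arcs used by earlier paths. The *price* $p_e$ denotes either $w_e$ or $n\hat c_e$. In both cases
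$$w_e\le p_e\le D^{0.1}\max\{w_e,D\}.$$
Let $\operatorname{dist}_F$ be the price distance in $G-F$. Let $R_F(u)$ be the least $R$ for which the ball $\{v:\operatorname{dist}_F(u,v)\le R\}$ has at least $\gamma n$ nodes. Lemmas 8–10 use only Lemma 6, so they also hold with all arcs reversed.

**Lemma 8** *If $w(F)\le2D^2n$ and $A\subseteq V$ has at least $\gamma n$ nodes, then $\sum_v\operatorname{dist}_F(A,v)^2\le nD^{2.4}$. Moreover, $G-F$ is strongly connected.*

*Proof:* Let $f(v)$ be the distance from $A$ to $v$ in $G-F$ for the lengths $\max\{w_e,D\}$. Put $x_j=2^jD$, $U_j=\{v:f(v)>x_j\}$ and $a_j=x_j^2|U_j|$. Let $F^j$ consist of the arcs of $F$ with weight in $(x_j/2,x_j]$.

Every arc of weight at most $x_j$ from $V\setminus U_j$ to $U_{j+1}$ lies in $F$. By (iii), for $x_j\le n$ at least one of the following holds:
$$|U_{j+1}|<|U_j|/8,\qquad|U_{j+1}|<n/x_j^3,\qquad w(F^j)\ge\gamma x_j^2|U_{j+1}|/8.$$
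In every case $a_{j+1}\le a_j/2+4n/x_j+32w(F^j)/\gamma$.

Let $k$ be the first index with $x_k>n$. Summing gives $\sum_{j\le k}a_j=O(nD^{2.05})$. As $x_k^2>n^2$, the set $U_k$ is empty. Thus
$$\sum_vf(v)^2\le nD^2+4\sum_{j\le k}a_j=O(nD^{2.05}).$$
The first claim follows from $\operatorname{dist}_F(A,v)\le D^{0.1}f(v)$.

By the reversed claim, each node $u$ reaches every set of at least $\gamma n$ nodes. So $u$ reaches more than $(1-\gamma)n$ nodes, and these together reach every node. ■

For a balanced arc set $H$ with $m$ arcs, let $\deg v$ be the out-degree of $v$ in $H$. The *stationary walk* $X_0,X_1,\dots$ starts at $v$ with probability $\deg v/m$, and follows a uniformly random arc $E_t\in H$ out of $X_{t-1}$. Each $E_t$ is uniform on $H$.

Entropy is known to govern how fast walks spread on sparse random digraphs [5]. We need a statement of this kind for subgraphs chosen by an adversary.

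**Lemma 9** *Let $w(F)\le2D^2n$, and let $H\subseteq G_0-F$ be balanced with $m\ge nD\ell^{-5}$ arcs. Suppose that, for some $L$ and $\Lambda$, the stationary walk satisfies*
$$\sum_{t=1}^Lp(E_t)\le\Lambda\quad\text{and}\quad\sum_{t=1}^L\log\deg X_{t-1}\ge\log n+4\delta L\tag{3}$$
*with probability at least $\ell^{-3}$. Then $\sum_u(R_F(u)-\Lambda)_+\le nD^{1.2}$.*

*Proof:* Let $B(x)$ be the ball of radius $\Lambda$ around $x$ in $G-F$, and let $A=\{x:|B(x)|\ge\gamma n\}$. We have $R_F(u)\le\operatorname{dist}_F(u,A)+\Lambda$. By the reversed Lemma 8 and the Cauchy–Schwarz inequality, it suffices to prove $|A|\ge\gamma n$.

Fix $x\notin A$ and consider the arcs of $H$ with head in $B(x)$. Split one unit on each such arc into a head share $a_x(e)\ge0$ and a tail share $b_x(e)=1-a_x(e)\ge0$. We can arrange that, at each node, the head shares sum to at most $1+\delta$ and the tail shares to at most $\kappa$. This follows from the max-flow min-cut theorem, whose cut condition is (ii). Set $b_x(e)=0$ for all other pairs $x,e$.

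For the arcs just considered, put
$$\nu_x(e)=\frac{a_x(e)+\delta D^{-2}}{1+2\delta}.$$
The inequality $a+z\ge z^{1-a}$, valid for $a\in[0,1]$ and $z>0$, gives
$$\nu_x(e)\ge\exp(-2\delta-3\ell\, b_x(e)).\tag{4}$$
The values $\nu_x(e)$ entering any node sum to at most 1. Reading walks backwards from their last node, we see that the products $\prod_t\nu_x(e_t)$, over all $L$-step walks of $H$ from $x$ inside $B(x)$, sum to at most $n$.

Let $\mathcal E$ be the event that (3) holds and $X_0\notin A$. A walk in $\mathcal E$ stays inside $B(X_0)$. Given $X_0$, it has probability $\prod_t(\deg X_{t-1})^{-1}\le e^{-4\delta L}/n$. Hence
$$\mathbb E\Big[1_{\mathcal E}\prod_t\nu_{X_0}(E_t)\Big]\le e^{-4\delta L}.\tag{5}$$

On the other hand,
$$\mathbb E\,b_{X_0}(E_t)\le\mathbb E[\kappa/\deg X_{t-1}]\le\kappa n/m\le\ell^{-6}.$$
So $3\ell\sum_tb_{X_0}(E_t)\le\delta L$, except with probability at most $\ell^{-4}$. When this inequality and $\mathcal E$ both hold, (4) bounds the product in (5) below by $e^{-3\delta L}$. Thus
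$$\Pr(\mathcal E)\le\ell^{-4}+e^{-\delta L}\le2\ell^{-4},$$
since (3) forces $L\ge\log n/(2\ell)\ge D/(2\ell)$.

It follows that $\Pr(X_0\in A)\ge\ell^{-3}/2$. So at least $nD\ell^{-8}/2$ arcs of $H$ have their tail in $A$. If $|A|<\gamma n$, the reversed form of (ii) would allow at most $(\kappa+2)n$ such arcs, a contradiction. ■

Define a budget $x^*$ and a function $g$ on $[0,x^*]$ for each of the two prices:

- for $p=w$, let $x^*=D^2$ and $g(x)=\dfrac{\sqrt{2x}+D/\ell}{\ell-10\log\ell}$;
- for $p=n\hat c$, let $x^*=W(W-D/\ell^2)$ and $g(x)=\dfrac{W}{\log(W-x/W)-7\delta}$.

In both cases $x^*\le2D^2$, $g$ is increasing, and $D/\ell^2\le g\le D$.

**Lemma 10** *If $F$ is a trail with $p(F)\le xn$ and $x\le x^*$, then*
$$\sum_u(R_F(u)-g(x)\log n)_+\le nD^{1.2}.$$

*Proof:* We construct $H$ and apply Lemma 9 with $\Lambda=g(x)\log n$.

*The case $p=w$.* Put $y=\sqrt{2x}$, $r=D/\ell$ and $\mu=y+r$. Choose a balanced $H\subseteq G_0-F$ that maximizes $\sum_{e\in H}(\mu-w_e)$. By integrality and duality for circulations, there is $f:V\to\mathbb R$ with
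$$\sum_{e\in H}(\mu-w_e)=\sum_{(u,v)\in G_0-F}\big(\mu-w_{uv}+f(v)-f(u)\big)_+.\tag{6}$$

Let $q=\lceil20\ell\rceil$. Sort the nodes by increasing $f$, and take consecutive blocks $V_0,\dots,V_q$ of size $k=\lfloor n/(q+1)\rfloor$. For $1\le i\le q$, choose $f_i$ between $\max f(V_{i-1})$ and $\min f(V_i)$. An arc $(u,v)$ from $V_{i-1}$ to $V_j$ then has $f(v)-f(u)\ge f_j-f_i$.

For $1\le i,j\le q$, write the number of arcs of $F$ from $V_{i-1}$ to $V_j$ as $t_{ij}k^2/n$. By (1), the average of the $t_{ij}$ is at most
$$(1+3/q)\big(y+O(D/\ell^2)\big)\le y+r/4.$$
In particular, every $t_{ij}$ is $O(D\ell^2)$. The average of $f_j-f_i$ is zero, so some pair satisfies $t_{ij}-(f_j-f_i)\le y+r/4$.

By (i), at least $rk^2/(8n)$ arcs of $G_0-F$ from $V_{i-1}$ to $V_j$ have weight at most $t_{ij}+r/4$. Each contributes at least $r/2$ to (6). So (6) is $\Omega(nD^2/\ell^4)$. Therefore $H$ has $m=\Omega(nD/\ell^4)$ arcs, and their mean weight is at most $\mu$.

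Take $L=\lceil\log n/(\ell-9\log\ell)\rceil$. By Markov's inequality, with probability at least $1/(\ell+1)$ the walk has price at most $(1+1/\ell)L\mu\le\Lambda$.

Also, $\Pr(\deg X_t<D\ell^{-8})\le nD\ell^{-8}/m=O(\ell^{-4})$. Except with probability $O(\ell^{-3})$, at most $L/\ell$ steps start at such a node. In that case
$$\sum_t\log\deg X_{t-1}\ge L(\ell-8\log\ell-1)\ge\log n+4\delta L.$$
Thus (3) has probability at least $\ell^{-3}$.

*The case $p=n\hat c$.* Put $r=W-x/W\ge D/\ell^2$. Let $K_0$ be the set of arcs of $G_0$ of weight at most $W$, and let $K=K_0\setminus F$. Each arc of $K_0$ has price $W$, so (i) gives $|K|\ge rn-nD^{0.6}$.

Define the *imbalance* of an arc set as the maximum, over $S\subseteq V$, of the number of its arcs leaving $S$ minus the number entering $S$. The imbalance of $K_0$ is at most $2nD^{0.6}$ by (i), and that of the trail $F$ is at most 1.

The set $F\setminus K_0$ has at most $2nD^{0.9}$ arcs of weight above $W$, because of their price. By (i), it has at most $2nD^{0.6}$ other arcs. Since $1_K=1_{K_0}-1_F+1_{F\setminus K_0}$, the imbalance of $K$ is at most $3nD^{0.9}$.

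Remove cycles from $K$ until an acyclic set $K'$ remains, and let $H$ be their union. Then $K'$ has the same imbalance as $K$. We bound its size in the spirit of the estimate for acyclic flows in [12].

Cut a topological order of $K'$ into at most $2/\gamma$ consecutive blocks of at most $\gamma n$ nodes. No arc enters a prefix of the order, so at most $3nD^{0.9}$ arcs leave it. Hence at most $6nD^{0.95}$ arcs of $K'$ join different blocks. By (ii), at most $(\kappa+2)n$ lie inside blocks. Consequently
$$m=|H|\ge rn-O(\kappa n)\ge e^{-\delta}rn.$$

By convexity, $\mathbb E\log\deg X_t\ge\log(m/n)\ge\log r-\delta$. Take $L=\lceil\log n/(\log r-6\delta)\rceil$. The average of $\log\deg X_{t-1}$ over $L$ steps never exceeds $2\ell$. It is therefore at least $\log r-2\delta$ with probability at least $\delta/(2\ell)\ge\ell^{-3}$. The price of the walk is $WL\le\Lambda$, so (3) holds on this event. ■

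### A.5 The upper bounds in Theorems 1, 4 and 5

Let $F_i$ be the union of the first $i$ legs routed by a greedy construction with prices $p$. Put $x_i=p(F_i)/n$ and $\lambda_i=i\log n/n$.

**Lemma 11** *W.h.p., for every $i$ for which $F_i$ is defined,*
$$\int_0^{\min\{x_i,x^*\}}\frac{dx}{g(x)}\le\lambda_i+D^{0.8}.$$

*Proof:* Fix the weights and the order of the legs, and reveal the subsets as they are reached. The first leg costs no more than a direct arc, that is, at most $nD^{0.1}$.

Consider a later leg, started when the current trail $F$ has $p(F)\le x^*n$. Suppose that it extends the chain forwards from $u$ to a new subset $T$; the backward case is symmetric. Let $B$ be the ball of radius $R_F(u)$ around $u$. The leg has price at most
$$R_F(u)+Y,\qquad\text{where }Y=\sum_{v\in T}\operatorname{dist}_F(B,v).$$

Suppose that $q$ nodes lie outside the subsets revealed earlier. Given the past, $T$ is a uniformly random subset of them. By Lemma 8 and the Cauchy–Schwarz inequality, the conditional mean of $Y$ is at most $|T|D^{1.2}\sqrt{n/q}$. Over all legs, these bounds sum to at most
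$$D^{1.2}\sqrt n\sum_{q=1}^nq^{-1/2}\le2nD^{1.2}.$$
So w.h.p. the terms $Y$ sum to at most $nD^{1.3}$. Assume this.

Let $\Delta=D^{1.6}$. For $1\le j\le\min\{x_i,x^*\}/\Delta$, let *epoch* $j$ consist of the $N_j$ legs started when $p(F)/n\in[(j-1)\Delta,j\Delta)$. These legs are among the first $i$.

The radius $R_F(u)$ can only increase with $F$. Forward legs start at distinct nodes, and backward legs end at distinct nodes. Apply Lemma 10 and its reversal to the trail present when the last leg of the epoch starts. It follows that any $k$ legs of epoch $j$ have total price at most
$$k\,g(j\Delta)\log n+2nD^{1.3}.$$

In particular, a single leg of any of these epochs costs at most $3nD^{1.3}$. So no epoch is skipped, and each has total price at least $n\Delta-3nD^{1.3}$. Hence
$$N_j\,g(j\Delta)\log n\ge(1-5D^{-0.3})\,n\Delta.$$
Divide by $ng(j\Delta)$, sum over $j$ and use that $g$ is increasing:
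$$\lambda_i\ge(1-5D^{-0.3})\Big(\int_0^{\min\{x_i,x^*\}}\frac{dx}{g(x)}-\frac\Delta{g(0)}\Big).$$
The lemma follows from $\lambda_i\le D\ell$ and $\Delta/g(0)\le D^{0.6}\ell^2$. ■

Suppose that
$$\int_0^{x^*}\frac{dx}{g(x)}>\lambda+D^{0.8}.\tag{7}$$
Then Lemma 11 gives $x_i<x^*$ throughout. By Lemma 8 the next leg always exists, so the construction returns a tour. We verify (7) for both prices.

*Upper bound in Theorem 4.* Let $p=w$ and $r=D/\ell$. For $0\le y\le\sqrt2D$,
$$\int_0^{y^2/2}\frac{dx}{g(x)}=(\ell-10\log\ell)\big(y-r\log(1+y/r)\big)\ge\ell y-O(D\log\ell).$$
Since $\lambda<D\ell$, this proves (7). Put $\theta_i=\lambda_i/\ell\le D$. Lemma 11 now gives, for all $i$,
$$w(F_i)\le n\theta_i^2/2+O(\eta D^2n).\tag{8}$$
So the tour has length at most $(1+O(\eta))D^2/2$. By A.2, its relative error is $O(\eta)$. ■

*Theorem 5 and the upper bound in Theorem 1.* Let $p=n\hat c$. By convexity, $W\log(W/e)\ge\lambda+(W-D)\ell=\lambda+10\delta D$. Hence
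$$\int_0^{x^*}\frac{dx}{g(x)}=\int_{D/\ell^2}^W(\log r-7\delta)\,dr\ge W\log(W/e)-\frac D\ell-7\delta W\ge\lambda+\delta D,$$
which proves (7).

The arcs of the tour with weight above $W$ have total weight at most $x^*nD^{-0.1}\le2nD^{1.9}$. Its other arcs lie in $G(W)$. By (2), its true length is at most
$$W^2/2+O(D^{1.9})=\big(1+O(\log\ell/\ell^2)\big)D^2/2.$$
Together with A.2, this proves both statements. ■

### A.6 The lower bound in Theorem 4

Let $p=w$, and let $Q_i$ be the $i$th leg routed. Almost surely it repeats no node. W.h.p. all legs exist and (8) holds.

*A counting inequality.* Let $\varphi_i$ be deterministic functions with $\int_0^\infty e^{-\varphi_i(t)}dt\le1/2$, and write $\varphi_i(Q)=\sum_{e\in Q}\varphi_i(w_e)$. We claim that, w.h.p.,
$$\sum_{i\le k}\varphi_i(Q_i)\ge n(\lambda_k-D)\qquad\text{for all }k.\tag{9}$$

The subsets $T,T'$ joined by $Q_i$ are independent of the weights. Let $Z_i$ be the sum of $e^{-\varphi_i(Q)}$ over all paths $Q$ from $T$ to $T'$ without repeated nodes. Then
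$$\mathbb EZ_i\le|T||T'|\sum_{j\ge1}n^{j-1}(2n)^{-j}=|T||T'|/n.$$
We have $\log n-\varphi_i(Q_i)\le\log(1+nZ_i)$. By Jensen's inequality, the right side has mean at most $\log(1+|T||T'|)\le|T|+|T'|$. These means sum to at most $2n$, so Markov's inequality proves (9).

First take $\varphi_i(t)=\log(2D)+t/D$. As $w(F_k)\le D^2n$, inequality (9) gives
$$|F_k|\ge n\big(\theta_k-O(D/\ell)\big).\tag{10}$$

*The arcs of $Q_i$ have weights close to $\theta_i$ on average.* Put $\bar\theta=\theta_{N-1}$ and $F=F_{N-1}$. For $0\le\theta\le\bar\theta$, let $F(\theta)$ be the union of the legs $Q_i$ with $\theta_i\le\theta$. Consecutive values $\theta_i$ differ by less than 1. So (8) and (10) imply
$$\sum_{e\in F(\theta)}(w_e-\theta)\le-n\theta^2/2+O(\eta D^2n).$$
By (2), the same sum over $G(\theta)$ equals $-n\theta^2/2+O(nD^{1.6})$. Subtracting gives
$$\sum_{e\in F(\theta)\triangle G(\theta)}|w_e-\theta|=O(\eta D^2n).\tag{11}$$

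Let $\tilde w_e=\min\{w_e,\bar\theta\}$. An arc $e\in Q_i$ occurs in (11) for every $\theta$ strictly between $\theta_i$ and $\tilde w_e$, and then contributes at least $|\tilde w_e-\theta|$. Integrating (11) over $\theta$ therefore yields
$$\sum_i\sum_{e\in Q_i}(\tilde w_e-\theta_i)^2=O(\eta D^3n).$$
At $\theta=\bar\theta$, (11) gives $\sum_{e\in F}(w_e-\tilde w_e)=O(\eta D^2n)$. By (1), $|F|\le2Dn$. The Cauchy–Schwarz inequality now shows that
$$\sum_i\sum_{e\in Q_i}|w_e-\theta_i|=O(\sqrt\eta\,D^2n).\tag{12}$$

*A narrow range of weights forces many arcs.* Let $\sigma=\sqrt\eta\,D$, and apply (9) with $\varphi_i(t)=\log(4\sigma)+|t-\theta_i|/\sigma$. By (12),
$$|F|\log(4\sigma)\ge n(\lambda-O(D))=nD(\ell-O(1)).$$
Since $\log(4\sigma)=\ell-(\frac12-o(1))\log\ell$, we obtain
$$|F|\ge\big(1+(\tfrac12-o(1))\eta\big)Dn.$$
By (1), the tour has length at least $(1+(1-o(1))\eta)D^2/2$. By Theorem 1, $z^*\le(1+o(\eta))D^2/2$. The relative error is therefore at least $(1-o(1))\eta$. ■
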